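# Reconstruction and nonequilibrium detection for analytic diffusions observed through one generic on/off detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse-grained trajectory of a finite Markov network can leave the dynamics ambiguous and hide dissipation completely. We show that continuous dynamics is far more rigid. Consider a stationary nondegenerate diffusion with real-analytic coefficients on a complete manifold of unknown dimension. Record only whether it lies in a *detector*, a bounded region with analytic boundary. We prove that two such systems have the same on/off statistics if and only if they project onto a common process under submetries (maps with equidistant fibres) that respect the detectors. Neither detailed balance nor genericity is assumed. In dimension at least two, an open dense set of detectors, independent of the drift, admits no nontrivial submetry. Among systems with such a detector, the record determines the state space, the mobility, the drift and the entropy production. Every other analytic system with the same record dissipates at least as much, and the record is time-reversible only in equilibrium. The results concern the exact statistics of an infinitely long, continuously monitored trajectory.

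*Introduction* — Many single-molecule experiments deliver one bit at a time: a channel conducts or does not, or a particle is inside or outside a focal volume. The underlying motion is often a diffusion in a conformational space whose dimension is itself unknown. How much of that motion does the record determine? Does it show whether the system is in equilibrium or in a nonequilibrium steady state (NESS), and how much entropy is produced?

For finite Markov networks, Wu and Jia [1] treated both questions through sufficient statistics, building on the theory of aggregated Markov processes [2,3]. The answers are necessarily partial. Similarity transformations inside a cluster leave the data unchanged, so inference of rates generally needs a prescribed topology. An open set of driven three-state networks is indistinguishable from equilibrium [1,4]. Most work on hidden dissipation therefore seeks lower bounds [5–8].

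Less is known for diffusions. Entropy production on a ring can be recovered exactly from three milestones, but the method relies on Markovian events, and hitting a curve in two dimensions is not one [9]. A scalar linear observable of a linear Langevin system is always time-reversible [10]. The closest reconstruction theorems need more information than one bit, or more prior knowledge. Takens' theorem uses a real-valued signal of deterministic dynamics [11]. Gross recovers an unknown set from an on/off signal, for known dynamics on a known torus [12]. Inverse problems for wave and diffusion equations recover metrics and first-order terms from spatially resolved data [13–15].

Here we characterize when two analytic diffusions, of any dimensions and arbitrarily far from equilibrium, produce the same on/off record. We then answer both questions for generic detectors. The proof borrows two ideas: boundary determination followed by analytic continuation [16,17], and the recovery of a space from distance functions [13]. The new difficulty is that no point of the detector's boundary is ever identified by the data.

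*Model* — A *system* is a quadruple $(M,g,b,A)$ with the following properties.

(i) $(M,g)$ is a connected, complete, real-analytic Riemannian manifold without boundary, of dimension $n\ge1$, with distance $d$. The inverse metric is the diffusion tensor, or mobility.

(ii) $b$ is an analytic vector field. The diffusion $X$ with generator
$$L=\Delta+b\cdot\nabla \tag{1}$$
does not explode and has a stationary probability distribution $\pi$. This is automatic if $M$ is compact.

(iii) $A$ is a *detector*: a bounded open set whose boundary is a nonempty analytic hypersurface, with $A$ on one side of it.

We start $X$ from $\pi$ and observe $Y_t=\mathbf 1_A(X_t)$. The finite-dimensional distributions of $Y$ form the *on/off law*. By ergodicity, one infinitely long trajectory determines this law almost surely.

We use the following standard facts [18,19]. The density of $\pi$, also written $\pi$, is positive and analytic. The process is recurrent, so positive solutions of $Lh=0$ are constant. Its time reversal is the diffusion with drift $b^*=2\nabla\log\pi-b$, whose generator $L^*$ is the adjoint of $L$ in $L^2(\pi)$. The entropy production rate
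$$\sigma=\int_M|b-\nabla\log\pi|^2\,d\pi\in[0,\infty] \tag{2}$$
is the relative entropy per unit time between the forward and reversed path laws. The system is in equilibrium if $\sigma=0$, and in an NESS otherwise.

*Sufficient statistics* — A surjection $q$ from $M$ onto a metric space $Q$ is a *submetry* if
$$d\big(x,q^{-1}(a)\big)=d_Q\big(q(x),a\big)\qquad(x\in M,\ a\in Q). \tag{3}$$
Examples are $x\mapsto|x|$ on $\mathbb R^n$ and the orbit map of any closed group of isometries. Submetries between Riemannian manifolds are Riemannian submersions [20]. An injective submetry is an isometry.

A set is *saturated* if it is a union of fibres, and a function is *basic* if it is constant on fibres. By Eq. (3), the distance to a saturated set is basic.

**Theorem 1.** *Two systems $(M_i,g_i,b_i,A_i)$, $i=1,2$, have the same on/off law if and only if there are a metric space $Q$, an open set $A_Q\subset Q$ and submetries $q_i:M_i\to Q$ such that $A_i=q_i^{-1}(A_Q)$ and the processes $q_1(X^1)$ and $q_2(X^2)$ have the same law.*

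The projected process thus plays the role that the sufficient statistics of Ref. [1] play for networks. The "if" part is immediate. The converse is proved in Appendices A–D, along the following lines.

We attach to the two systems an algebra of *visible* functions, which have the same multi-time statistics in both. A boundary-layer expansion shows that the algebra contains the distance to $\partial A$ to infinite order at $\partial A$. Analytic continuation then makes visible the length of every geodesic that reaches a point after leaving $\partial A$ orthogonally. From these lengths we build new visible detectors and repeat the argument. The distance functions of all visible detectors define $Q$.

*Parameter inference* — Call $A$ *resolving* if every submetry of $M$ for which $A$ is saturated is injective. This condition involves only $(M,g,A)$, and not the drift.

**Theorem 2.** *Let $(M,g)$ be as in* (i)*, with $n\ge2$. The resolving detectors are open and dense among all detectors, in the $C^\infty$ topology on their boundaries.*

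The proof is in Appendix E. For a resolving detector, the record fixes the whole model.

**Theorem 3.** *Let $(M,g,b,A)$ be a system with $A$ resolving, and let $(M',g',b',A')$ be any system with the same on/off law. There is a submetry $\Phi:M'\to M$ such that $A'=\Phi^{-1}(A)$ and $\Phi(X')$ has the law of $X$. In particular $\dim M'\ge\dim M$. If $A'$ is also resolving, then $\Phi$ is an isometry that carries $b'$ to $b$.*

*Proof.* Apply Theorem 1. The submetry $q$ on $M$ is an isometry, so we may take $\Phi=q^{-1}\circ q'$. A Lipschitz surjection cannot raise dimension. If $A'$ is resolving, $q'$ is an isometry too. The law of a stationary diffusion with full support determines its generator, and hence its drift. ∎

Larger explanations cannot be excluded, because an independent unobserved diffusion on a circle can always be appended. Theorem 3 says that every explanation in our class has the true system as a factor. We give three examples in Euclidean space.

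1) Several balls. Let $A\subset\mathbb R^n$ consist of $n+1$ balls with disjoint closures, distinct radii and affinely independent centres. Suppose $A$ is saturated. The centre of the largest ball is the unique point farthest from the complement of $A$, so it is a fibre and that ball is saturated. Removing it and repeating shows that every centre is a fibre. Distances to the centres separate points, so $A$ is resolving.

2) The ellipsoid. An ellipsoid with distinct semiaxes is not resolving, since it has $2^n$ symmetries generated by reflections. If the Euclidean metric and the ellipsoid are known, these are the only ambiguity. Two drifts satisfying (ii) have the same on/off law if and only if one of these symmetries carries one to the other (Appendix F). In particular, they have the same $\sigma$.

3) The disc. Let $A$ be the unit disc in $\mathbb R^2$ and $b(x)=-x+\Omega x^\perp$. The law of $|X|$, and so that of $Y$, does not depend on $\Omega$, whereas $\sigma=2\Omega^2$. Some condition on the detector is therefore necessary.

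*Nonequilibrium identification* — A two-state record carries no net current, and its two-time statistics are always symmetric. Nevertheless, a resolving detector misses no NESS.

**Theorem 4.** *Let $(M,g,b,A)$ be a system with $A$ resolving.*

*(a) The system is in equilibrium if and only if $Y$ is time-reversible.*

*(b) Every system with the same on/off law has entropy production $\sigma'\ge\sigma$, with equality if its detector is resolving.*

*Proof.* (a) Equilibrium clearly implies that $Y$ is reversible. Conversely, if $Y$ is reversible, then $(M,g,b^*,A)$ has the same on/off law as $(M,g,b,A)$. Theorem 3 gives an isometry $\Phi$ of $M$ that preserves $A$ and carries $b^*$ to $b$. The isometries preserving $A$ form a closed group, whose orbit map is a submetry saturating $A$. This group is therefore trivial. Hence $b^*=b$ and $\sigma=0$.

(b) The map $\Phi$ of Theorem 3 sends the forward and reversed path laws of $X'$ to those of $X$. Relative entropy does not increase under a map, and it is preserved by an isometry. ∎

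By (a), every NESS produces a finite on/off pattern whose probability differs from that of its reversal. Such a pattern excludes all equilibrium models, whether discrete or continuous. Thus time symmetry of the record, which corresponds to the coarse-grained detailed balance condition of Ref. [1], is here a necessary and sufficient test. By (b), the least entropy production of a system compatible with the data is the true one.

*Conclusions and discussion* — For analytic diffusions in dimension at least two, a generic detector reveals every NESS and determines the dynamics, up to the larger explanations of Theorem 3. No knowledge of the state space is needed, and the same detector works for every drift. The conclusions persist for any finer coarse-graining from which $\mathbf 1_A$ can be read off.

These are identifiability theorems. They give no error bound for a finite record or a finite frame rate. The proof does not cover merely smooth coefficients, unbounded detectors or underdamped motion. For a non-resolving detector, Theorem 1 also leaves open how much an asymmetric drift reveals about the motion along the fibres.

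## End matter

We use three classical results.

- **(R1)** Solutions of a linear second-order parabolic equation with analytic, time-independent coefficients are analytic in the space variables [21].
- **(R2)** For an analytic map and a compact semianalytic set $K$, the intersections of $K$ with the fibres have a uniformly bounded number of connected components [22].
- **(R3)** On an analytic manifold, analytic functions are dense in $C^\infty$ on compact sets [25].

*Appendix A: Visible functions* — In Appendices A–D we fix two systems with the same on/off law. Put $M=M_1\sqcup M_2$, $A=A_1\sqcup A_2$ and $\pi=\pi_1+\pi_2$. Distances are measured within each $M_i$. Let $T_t=e^{tL}$ act on the real space $L^2(\pi)$.

Let $S$ be the closed span of the functions
$$\mathbf 1_{C_0}T_{t_1}\mathbf 1_{C_1}\cdots T_{t_m}\mathbf 1_{C_m},\qquad C_j\in\{A,\,M\setminus A\}.$$
It contains $1$ and is invariant under $T_t$ and under multiplication by $\mathbf 1_A$. Its orthogonal complement $S^\perp$ is invariant under $T_t^*$. Equality of the on/off laws says that
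$$\theta:=\mathbf 1_{M_1}-\mathbf 1_{M_2}\in S^\perp .$$

A bounded function $f$ satisfies $fS\subset S$ exactly when
$$\int fuv\,d\pi=0\qquad(u\in S^\perp,\ v\in S). \tag{4}$$
These functions form an algebra that contains the constants and is closed under bounded almost-everywhere limits. By the monotone class theorem, they are the bounded functions measurable with respect to a certain $\sigma$-field. Its sets, and the maps measurable with respect to it, are called *visible*. The set $A$ is visible.

If $f_0,\dots,f_m$ are bounded and visible, then $f_0T_{t_1}f_1\cdots T_{t_m}f_m$ lies in $S$ and is orthogonal to $\theta$. Hence *a visible map sends $X^1$ and $X^2$ to processes with the same finite-dimensional distributions*. In particular, a nonempty visible open set meets both $M_1$ and $M_2$.

Let $S_\infty$ consist of the elements of $S$ in the domain of every power of $L$. Define $S^\perp_\infty$ in the same way using $L^*$. These spaces are dense in $S$ and $S^\perp$, and their elements are smooth by elliptic regularity. They are invariant under the respective generators, semigroups and resolvents.

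A *visible detector* is a visible set $U$ such that $U\cap M_i$ is a detector for both $i$. We write $\Sigma=\partial U$, denote its outward unit normal by $\nu$, and set
$$s_U=d(\cdot,U)-d(\cdot,M\setminus U),\qquad E(z,r)=\exp_z(r\nu(z)).$$
The signed distance $s_U$ is 1-Lipschitz on each $M_i$. By completeness, $E$ is an analytic map on all of $\Sigma\times\mathbb R$. Let $J(z,r)$ be its signed Jacobian, computed in an orthonormal frame parallel along $E(z,\cdot)$. It is analytic and $J(z,0)=1$, so its zeros in $r$ are isolated.

*Appendix B: The interface* —

**Lemma 1.** *Let $U$ be a visible detector, $u\in S^\perp_\infty$ and $v\in S_\infty$. Then*
$$F(r)=\int_\Sigma(uv\pi)(E(z,r))\,J(z,r)\,dz$$
*vanishes to infinite order at $r=0$.*

*Proof. Step 1: normal form.* Near $\Sigma$, the pair $(z,r)$ is a coordinate system in which $U=\{r<0\}$. In it, $L$ is $\partial_r^2+\beta\partial_r$ plus an operator that differentiates only in $z$.

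Put $\kappa=\exp(-\frac12\int_0^r\beta)$. In this collar, represent functions on which $L$ acts by $v/\kappa$, and those on which $L^*$ acts by $\kappa\pi Ju$. The pairing becomes $\iint uv\,dz\,dr$, and
$$L=\partial_r^2+B(r),\qquad L^*=\partial_r^2+B(r)^\dagger,\qquad F(r)=\int_\Sigma uv\,dz .$$
Here $B(r)$ is a differential operator on $\Sigma$, and $\dagger$ is the formal adjoint. We write $u_l$, $v_l$ and $B_l$ for the $l$-th derivatives in $r$ at $r=0$.

Define
$$\omega(u;\varphi,\psi)=\int_\Sigma(u_0\psi-u_1\varphi)\,dz .$$
Let $\mathcal C$ be the space of pairs $(\varphi,\psi)\in C^\infty(\Sigma)^2$ with $\omega(u;\varphi,\psi)=0$ for all $u\in S^\perp_\infty$. Since $U$ is bounded and visible, Green's formula gives
$$\omega(u;v_0,v_1)=\langle u,\mathbf 1_ULv\rangle-\langle L^*u,\mathbf 1_Uv\rangle=0 .$$
Thus $(v_0,v_1)\in\mathcal C$ for all $v\in S_\infty$.

*Step 2: boundary layers.* Define differential operators $a_j(r)$ on $\Sigma$ by
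$$a_0=1,\qquad 2a_{j+1}'=a_j''+Ba_j,\qquad a_{j+1}(0)=0 .$$
Then $e^{-kr}\sum_jk^{-j}a_j(r)\alpha$ solves $(k^2-L)w=0$ as a formal series in $1/k$. Its value and derivative at $r=0$ are $\alpha$ and $\Lambda(k)\alpha$, where
$$\Lambda(k)=-k+\sum_{j\ge1}k^{-j}\Lambda_j,\qquad\Lambda_j=a_j'(0).$$
Replacing $k$ by $-k$ gives the formal solution that decays for $r<0$.

Induction on $j$ shows that, for $j,l\ge1$, the operator $\partial_r^la_j(0)$ is $2^{-j}B_{j+l-2}$ plus a noncommutative polynomial in the $B_i$ of smaller index. In particular,
$$\Lambda_j=2^{-j}B_{j-1}+\text{a polynomial in }B_0,\dots,B_{j-2}. \tag{5}$$

Take $(\varphi,\psi)\in\mathcal C$. Choose formal boundary values $\alpha^\pm$ on the two sides so that the value jumps by $\varphi$ and the derivative by $\psi$. This means $\alpha^-=\alpha^+-\varphi$ and
$$\alpha^+=D^{-1}\big(\psi-\Lambda(-k)\varphi\big),\qquad D=\Lambda(k)-\Lambda(-k)=-2k+O(k^{-1}).$$
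We claim that every coefficient of the series $(\alpha^+,\Lambda(k)\alpha^+)$ lies in $\mathcal C$.

Fix $N$. Truncate both formal solutions at high order and multiply by a cutoff $\chi(r)$ equal to one near zero. Remove the remaining mismatch by adding, on $r>0$, a term $\chi(r)(\xi_0+r\xi_1)$ with $\xi_0,\xi_1=O(k^{-N-2})$. This gives a function $w$, compactly supported in the collar and smooth on each side, whose jumps are exactly $(\varphi,\psi)$. The error $e=(k^2-L)w$, computed off $\Sigma$, has norm $O(k^{-N})$ as $k\to\infty$.

For $u\in S^\perp_\infty$, Green's formula gives
$$\langle(k^2-L^*)u,w\rangle=\langle u,e\rangle-\omega(u;\varphi,\psi)=\langle u,e\rangle .$$
Since $k^2-L^*$ maps $S_\infty^\perp$ onto itself, it follows that $w-(k^2-L)^{-1}e\in S$. So $w$ is within $O(k^{-N-2})$ of $S$. Because $U$ is visible, the same is true of $w^+=(1-\mathbf 1_U)w$.

For fixed $u$ we therefore have $\langle(k^2-L^*)u,w^+\rangle=O(k^{-N})$. Green's formula on $r>0$ turns this into $\omega(u;w_0^+,w_1^+)=O(k^{-N})$. As $N$ is arbitrary, the claim follows.

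*Step 3: an invariant space on $\Sigma$.* Let $W=\{\psi:(0,\psi)\in\mathcal C\}$. The coefficient of $k$ in $(\alpha^+,\Lambda\alpha^+)$ is $(0,-\varphi/2)$. When $\varphi=0$, the coefficient of $k^{-1}$ is $(-\psi/2,0)$. These two facts give $\mathcal C=W\times W$.

Taking $\varphi=0$ and $\psi\in W$ in the claim, we see that all coefficients of $D^{-1}$ and $\Lambda D^{-1}$ preserve $W$. The leading coefficient of $D^{-1}$ is a nonzero scalar, so the coefficients of $D$ preserve $W$ too, and hence so do those of $\Lambda$. By Eq. (5) and induction, $B_lW\subset W$ for all $l$.

For $v\in S_\infty$ we have $v_0,v_1\in W$ and
$$v_{l+2}=(Lv)_l-\sum_{i=0}^l\binom li B_iv_{l-i}.$$
Since $Lv\in S_\infty$, induction gives $v_l\in W$ for all $l$.

Similarly, $\mathcal C=W\times W$ says that $u_0$ and $u_1$ are orthogonal to $W$. Each $B_l^\dagger$ preserves orthogonality to $W$, so the same recursion gives $u_l\perp W$ for all $l$. Leibniz's rule completes the proof. ∎

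*Appendix C: Echoes* — Fix a visible detector $U$. Call $r$ an *echo* of $x$ if $x=E(z,r)$ for some $z\in\Sigma$. Call $x$ *typical* if it is a regular value of $E$, its preimages have distinct values of $r$, and it has a unique nearest point on $\Sigma$. At a typical point, $s_U(x)$ is the echo of strictly smallest modulus.

Almost every point is typical. The first condition holds almost everywhere by Sard's theorem, and the third by differentiability of $d(\cdot,\Sigma)$. For the second, note that each local inverse $(z(x),r(x))$ of $E$ satisfies $\nabla r=\partial_rE$, by Gauss's lemma. Where two such functions $r$ agree, their gradients agree almost everywhere. The two geodesics then coincide, and so do the preimages.

For $h\in C_c^\infty(\mathbb R)$ and a regular value $x$, put
$$f_h(x)=\sum_{E(z,r)=x}h(r)\operatorname{sgn}J(z,r).$$
By (R2), the number of terms with $r$ in a given bounded interval is bounded uniformly in $x$.

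**Lemma 2.** *The function $f_h$ is visible and extends to a Lipschitz function on each $M_i$. The function $s_U$ is visible.*

*Proof.* Take $u\in T_t^*S_\infty^\perp$ and $v\in T_tS_\infty$ with $t>0$. They are analytic by (R1). The function $F$ of Lemma 1 is then analytic on $\mathbb R$, so it vanishes identically. The area formula gives
$$\int f_h\,uv\,d\pi=\int h(r)F(r)\,dr=0 .$$
Such $u$ and $v$ are dense and $f_h$ is bounded, so Eq. (4) holds.

It follows that the signed measure $\sum\operatorname{sgn}J\,\delta_r$ is a visible function of $x$. At typical points no atoms cancel, and the atom nearest to zero is at $s_U(x)$. Hence $s_U$ is visible.

Let $V$ be a smooth compactly supported vector field. Pull back the identity $d(\iota_V\mathrm{vol})=(\operatorname{div}V)\,\mathrm{vol}$ by $E$, passing to the orientation cover if necessary. Stokes' theorem gives
$$\frac d{dr}\int_\Sigma\langle V(E),\partial_rE\rangle J\,dz=\int_\Sigma(\operatorname{div}V)(E)\,J\,dz .$$
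Multiply by $h$ and integrate by parts in $r$. The distributional gradient of $f_h$ is then $\sum h'(r)\operatorname{sgn}J\,\partial_rE$, which is bounded. So $f_h$ has a Lipschitz version. This version agrees with the defining sum at regular values, since the sum is smooth near each of them. ∎

A *cell* is a nonempty set
$$N=\{x:s_{U_l}(x)\in I_l,\ l=1,\dots,p\},$$
where $p\ge1$, the $U_l$ are visible detectors, and the $I_l$ are bounded open intervals. Cells are open, visible and relatively compact.

**Lemma 3.** *Every cell contains a visible detector.*

*Proof. Step 1: a proper map.* Choose $T$ such that all $I_l$ lie in $(-T,T)$. For a point typical for every $U_l$, count the pairs $(l,r)$ in which $r\in(-T,T)$ is an echo from $U_l$. The count is bounded. Choose a typical $x_0\in N$ that maximizes it within $N$, and list its pairs as $(l_j,c_j)$, $j=1,\dots,m$. Let $j(l)$ be the index of the pair $(l,s_{U_l}(x_0))$.

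Choose open intervals $K_j\ni c_j$ in $(-T,T)$, so small that:

- intervals belonging to the same detector are disjoint;
- $K_{j(l)}\subset I_l$;
- points of $K_{j(l)}$ have smaller modulus than points of the other intervals belonging to $U_l$.

Take smooth $h_j\ge0$ that is positive exactly on $K_j$. Using the detector $U_{l_j}$ for the index $j$, define
$$O=\{x\in N:f_{h_j}(x)\ne0\text{ for all }j\},\qquad \ell_j=f_{rh_j}/f_{h_j}\ \text{ on }O .$$
The set $O$ is open and visible, and it contains $x_0$. The functions $\ell_j$ are visible and locally Lipschitz.

A typical $x\in O$ has an echo from $U_{l_j}$ in each $K_j$. By maximality it has exactly one in each, namely $\ell_j(x)$, and no others in $(-T,T)$. By continuity,
$$|f_{h_j}|=h_j(\ell_j),\qquad s_{U_l}=\ell_{j(l)}\qquad\text{on }O. \tag{6}$$
Thus $\ell=(\ell_1,\dots,\ell_m)$ maps $O$ into $\prod_jK_j$. This map is proper. Indeed, suppose $x_i\in O$ converge to $x$ while $\ell(x_i)$ stays in a compact subset of $\prod_jK_j$. Then Eq. (6) shows that $x\in N$ and that all $f_{h_j}(x)\neq0$.

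*Step 2: analyticity.* Fix $j$, and let $E$ and $J$ refer to $U_{l_j}$. We have
$$\ell_j(E(z,r))=r\qquad\text{whenever } r\in K_j\text{ and }E(z,r)\in O. \tag{7}$$
This holds when $E(z,r)$ is typical. Such pairs are dense, because $J\ne0$ on a dense open set, so Eq. (7) follows by continuity. By compactness of $\Sigma$, every $x\in O$ equals $E(z,r)$ for some $z$, with $r=\ell_j(x)$.

We show that $J(z,r)\ne0$, using a barrier argument familiar from weak KAM theory [23]. Since $|\nabla\ell_j|=1$ almost everywhere, $\ell_j$ is locally 1-Lipschitz. Put $\gamma(t)=E(z,r+t)$ and fix a small $t_0>0$. For $y$ near $x$,
$$r+t_0-d(y,\gamma(t_0))\le\ell_j(y)\le r-t_0+d(y,\gamma(-t_0)).$$
Both bounds are smooth near $x$, and both are equalities along $\gamma$.

For small $t\ne0$ we have $J(z,r+t)\ne0$, so $\ell_j$ is smooth near $\gamma(t)$ by Eq. (7). Its Laplacian at $\gamma(t)$ lies between those of the two bounds, and is therefore bounded as $t\to0$. But
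$$\Delta\ell_j(\gamma(t))=\partial_t\log|J(z,r+t)| .$$
Hence $J(z,r)\neq0$. Equation (7) and the inverse function theorem now show that $\ell_j$ is analytic near $x$.

*Step 3: the detector.* By Sard's theorem, the analytic function $|\ell-c|^2$ has arbitrarily small positive regular values $\varepsilon$. For such a value, the set $U'=\{x\in O:|\ell-c|^2<\varepsilon\}$ is visible and open, and it contains $x_0$. By properness its closure is a compact subset of $O$. Its boundary is thus a regular analytic level set.

Being visible, $U'$ meets both $M_i$. It contains neither of them entirely, because $\ell_1$ has no critical point. So $U'$ is a visible detector. ∎

*Appendix D: Proof of Theorem 1* — We first show that the union $N'$ of the visible detectors contained in a cell $N$ is dense in $N$. Suppose that $y\in N$ and $d(y,N')=3\eta>0$. By relative compactness, finitely many visible detectors $U_l\subset N$ have a union that is $\eta$-dense in $N'$. The cell
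$$\{x\in N:|s_{U_l}(x)-s_{U_l}(y)|<\eta\text{ for all }l\}$$
stays farther than $2\eta$ from every $U_l$, so it misses $N'$. This contradicts Lemma 3.

For $x,y\in M$ define
$$\delta(x,y)=\sup_U|s_U(x)-s_U(y)|,$$
where $U$ ranges over all visible detectors. On each $M_i$ we have $\delta\le d$.

Fix $y\in M$ and $i$. The cells containing $y$ are closed under finite intersections, and each meets $M_i$. By compactness, their closures have a common point $y'\in M_i$. Any such point satisfies $\delta(y,y')=0$. In particular, $\delta$ is a finite pseudometric on $M$.

Now let $x\in M_i$, let $N$ be a cell containing $y$, and let $\eta>0$. By density, there is a visible detector $U\subset N$ with $s_U(y)<\eta$. Then $s_U(x)<\delta(x,y)+\eta$, so the ball of that radius about $x$ meets $N$. The same compactness argument now gives a point $y'\in M_i$ with
$$\delta(y,y')=0,\qquad d(x,y')\le\delta(x,y). \tag{8}$$

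Let $q:M\to Q$ be the metric quotient by $\delta$, and let $q_i$ be its restriction to $M_i$. Equation (8) and the inequality $\delta\le d$ say that $q_i$ is a submetry onto $Q$.

The function $s_A$ descends to a continuous function on $Q$. Hence $A=\{s_A<0\}$ is the preimage of an open set $A_Q$. Each $\delta(\cdot,y)$ is a supremum of continuous visible functions, and so equals a countable such supremum. As $Q$ is separable, $q$ is visible. By Appendix A, the continuous processes $q_1(X^1)$ and $q_2(X^2)$ have the same law. ∎

*Appendix E: Proof of Theorem 2* — Here $M$ is connected, and we allow detectors with smooth boundary. We prove that being resolving is an open condition among these, and that every analytic detector is a limit of smooth resolving ones. Approximating a defining function by (R3) then gives the theorem.

If $A$ is saturated, then $s_A$ is basic and $\Sigma=\partial A$ is saturated. We also use the following observation.

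**(E)** *A submetry is injective if its fibres through some nonempty open set are single points.*

To see this, let $x$ and $x'$ lie in one fibre. They have equal distances to every point of the open set. Choose $p\ne x$ in that set, and a nearby $p'\ne p$ on a minimizing geodesic from $p$ to $x$. The broken geodesic from $p$ through $p'$ to $x'$ is then minimizing, so it has no corner. Hence $x'=x$.

*Openness.* The argument is an analogue of Newman's theorem on group actions with small orbits [24]. Suppose that $A$ is resolving, that $s_{A_k}\to s_A$ uniformly, and that $A_k$ is saturated by a non-injective submetry $q_k$.

A subsequence of the pseudometrics $\delta_k(x,y)=d_{Q_k}(q_kx,q_ky)$ converges locally uniformly to some $\delta\le d$. Property (8) and the inequality $|s_{A_k}(x)-s_{A_k}(y)|\le\delta_k(x,y)$ pass to the limit. So $\delta$ defines a submetry saturating $A$, which must be injective. The fibres of $q_k$ that meet a fixed ball stay in a fixed compact set, because $s_{A_k}$ is basic. Their diameters therefore tend to zero uniformly.

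Fix a small convex ball $B=B(p,4s)$. Since $d^2$ is smooth there, there is a constant $C$ such that, for $a,y\in B$, the function $G=d(\cdot,y)^2-d(\cdot,a)^2$ is $C\,d(a,y)$-Lipschitz on $B$. Take $k$ so large that all fibres meeting $B$ have diameter below $\min(s,2s/C)$.

Suppose a fibre $Z$ meeting $B(p,s)$ has diameter $D>0$, attained at $x$ and $y$. Extend the geodesic from $y$ through $x$ by length $s$, reaching a point $w$. Let $a\in Z$ be nearest to $w$. Then
$$G(w)\ge(s+D)^2-s^2\ge2sD .$$
By Eq. (3), the fibre of $w$ contains a point $w'$ with $d(w',y)=d(w,Z)\le d(w',a)$. Thus $G(w')\le0$, which forces $d(w,w')\ge2s/C$. This contradicts the choice of $k$. All fibres meeting $B(p,s)$ are therefore points, and (E) contradicts the non-injectivity of $q_k$.

*Density.* Call a point *pinned* if it is a fibre of every submetry saturating the detector. The distance to a pinned point is basic for all such submetries. We create pinned points as unique minimizers of basic functions on saturated sets, using the following device.

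Let a continuous function $G$ attain its minimum over a compact set $K\subset\Sigma$ on the subset $Z$. Suppose $G$ increases strictly along a smooth vector field $V$ near $Z$. Pick $y\in Z$, and a smooth $\chi\ge0$ supported near $Z$ that vanishes at $y$ and is positive on $Z\setminus\{y\}$. Flowing along $\chi V$ for any positive time makes $y$ the only minimizer on the image of $K$. We call this *selecting* $y$. All perturbations below can be taken arbitrarily small.

*Step 1: an interior point.* Displace a small patch of each component of $\Sigma$, so that no component is analytic. This uses $n\ge2$. Let $B(p,m)$ be a largest ball in $A$, and let $P$ be the set where its closure touches $\Sigma$.

The set $P$ contains no component of $\Sigma$. Otherwise the normal geodesics would embed that component in the sphere of radius $m$ in $T_pM$, with left inverse $\exp_p$, and the component would be analytic.

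Choose a smooth function $\chi$ on $\Sigma$ that vanishes on $P$ and satisfies $0<\chi<d(\cdot,p)-m$ elsewhere. Push $\Sigma$ inward along its normals by a small multiple of $\chi$. This preserves $B(p,m)$ and $P$. It destroys every other inscribed ball of radius $m$, because a contact point determines the centre. Now $p$ is the unique minimizer of $s_A$. So $p$ is pinned and $P$ is saturated.

*Step 2: a boundary point.* Consider the basic function $G=d(\cdot,p)-\eta\,d(\cdot,P)$, with $0<\eta<1/2$. On $\Sigma$ we have $d(\cdot,p)-m=O(d(\cdot,P)^2)$. This follows from the triangle inequality through a point a fixed short distance along the inward normal at the nearest point of $P$.

Since $P$ is not open in $\Sigma$, the minimum of $G$ on $\Sigma$ is below $m$. The minimizers therefore avoid $P$, and they lie near $P$ when $\eta$ is small. Near $P$, minimizing geodesics from $p$ arrive almost parallel to $\nabla s_A$, so $G$ increases strictly along $\nabla s_A$.

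Select a minimizer $z$, using a perturbation supported away from $\overline B(p,m)$. A small perturbation of this kind keeps $p$ as the unique minimizer of $s_A$ and leaves $P$ unchanged. Thus $z$ is pinned.

*Step 3: coordinates.* Let $z_1$ lie at a small distance $s$ along the inward normal at $z$, so that $\overline B(z_1,s)$ meets $\Sigma$ only at $z$. It is the only point with $s_A=-s$ and $d(\cdot,z)=s$, so it is pinned.

Suppose that $z_1,\dots,z_k$ are pinned, with $k<n$. Suppose also that the functions $\rho_j=d(\cdot,z_j)$ are smooth near $z$, with independent gradients at $z$. The set
$$H=\{x\in\Sigma:\rho_j(x)=\rho_j(z),\ 2\le j\le k\}$$
is, near $z$, a submanifold of dimension $n-k$. Since $\nabla\rho_1(z)=\nu(z)$, its tangent space at $z$ is orthogonal to all $k$ gradients.

For small $\varepsilon$, the set $K=H\cap\{d(\cdot,z)=\varepsilon\}$ is nonempty, compact and saturated. The gradients of $d(\cdot,z),\rho_1,\dots,\rho_k$ are independent along it. So there is a vector field near $K$ that increases $\rho_1$ and preserves the other functions. Use it to select a minimizer $z_{k+1}$ of $\rho_1$ on $K$. The flow carries $K$ onto the set defined by the same equations on the new boundary, so $z_{k+1}$ is pinned. The gradient of $\rho_{k+1}$ at $z$ is almost tangent to $H$, and is thus independent of the previous gradients.

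At each stage take $\varepsilon$ smaller than before. Support the perturbation away from $\overline B(p,m)$, $\overline B(z_1,s)$ and the earlier spheres about $z$. Make it small enough that $z$ remains the unique minimizer in Step 2. Then all earlier points stay pinned.

When $k=n$, the basic functions $\rho_1,\dots,\rho_n$ are coordinates on a small ball about $z$, and that ball is saturated. Every point in it is pinned, so the detector is resolving by (E). ∎

*Appendix F: The ellipsoid* — Let $M_1$ and $M_2$ be copies of Euclidean $\mathbb R^n$, each with the detector $\{\sum_jx_j^2/a_j^2<1\}$, where $a_1>\dots>a_n>0$. Drifts related by coordinate sign changes clearly give the same on/off law. Conversely, suppose that $b_1$ and $b_2$ give the same law, and use the quotient $q$ of Appendix D.

The two origins are the minimizers of $s_A$, so $|x|$ is basic on $M_1\sqcup M_2$. The points $\pm a_1e_1$ of both copies maximize $|x|$ on $\Sigma$. The squared distance to them is $|x|^2-2a_1|x_1|+a_1^2$, so $|x_1|$ is basic. Repeating this on $\Sigma\cap\{x_1=0\}$, and so on, shows that every $|x_j|$ is basic and hence visible.

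Let $D$ be a ball in the open positive orthant. Its images under sign changes, in the two copies, form $2^{n+1}$ sheets. Identify each sheet with $D$. Let $\mathcal N$ be the space of smooth elements of $S$ with compact support in these sheets, viewed as vector-valued functions on $D$. It contains $f\cdot(1,\dots,1)$ for all $f\in C_c^\infty(D)$, and it is invariant under $L$ and under multiplication by smooth functions on $D$.

Hence $\mathcal N$ is invariant under $\nabla_j=\frac12[L,x_j]=\partial_j+\frac12b^j$, where $b$ is the drift on each sheet. It is therefore invariant under the diagonal matrices
$$2[\nabla_j,\nabla_k]=\partial_jb^k-\partial_kb^j,\qquad \sum_j\nabla_j^2-L=\tfrac12\operatorname{div}b+\tfrac14|b|^2. \tag{9}$$

Fix $x\in D$. The space $\{w(x):w\in\mathcal N\}$ contains $(1,\dots,1)$ and is invariant under the matrices (9). By polynomial interpolation, it contains the indicator vector of those sheets on which the quantities (9) take the same values at $x$ as on $D\subset M_1$.

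This space is also orthogonal to the vector of values of $\theta\pi$, because $\theta\perp fw$ for all $f\in C_c^\infty(D)$ and $w\in\mathcal N$. So one of those sheets lies in $M_2$.

There are finitely many sheets. Hence, for one reflected version $\tilde b$ of $b_2$, the quantities (9) for $\tilde b$ and $b_1$ agree on a set of positive measure. By analyticity they agree on all of $\mathbb R^n$. The first identity gives $\tilde b=b_1+2\nabla\phi$ for some function $\phi$. The second then gives $(\Delta+b_1\cdot\nabla)e^\phi=0$. By recurrence $\phi$ is constant, so $\tilde b=b_1$. ∎
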